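# On Strong CV Stability of Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

CV-pseudostability, the average gap between the expected and empirical errors, characterizes generalization of Empirical Risk Minimization (ERM). We determine how fast this gap must vanish to force the strong CV stability of Rakhlin, Mukherjee and Poggio. For exact ERM with ties broken by a fixed order, a gap of $o(n^{-1/2})$ suffices for zero-one losses, and a gap of $o(1/n)$ suffices for bounded real losses. Neither $o$ can be replaced by $O$: we construct problems with these rates on which no exact ERM is strongly CV stable, however it breaks ties.

## 1 Introduction

Rakhlin, Mukherjee and Poggio [8] study two conditions on how the loss at a test point changes when that point replaces a training point. *CV-pseudostability* asks for a small change on average. They show that it is equivalent to generalization and consistency of ERM, in parallel with the leave-one-out theory of [7] (see also [10]). *Strong CV stability* asks that, with high probability, the change be small whichever training point is replaced. It enters their second sufficient condition for generalization. Their closing remarks present the sufficient conditions as equivalent to consistency of ERM, but necessity of strong CV stability is not proved there. We show that it is not necessary, and we find the rate of pseudostability at which it becomes so.

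Write $\beta_n$ for the pseudostability and $\delta_n$ for the failure probability in strong CV stability. Our lower bounds hold for every exact ERM, including asymmetric and randomized ones. Our upper bounds hold for exact ERM with ties broken by a fixed order.

- For zero-one losses, $\delta_n\le(1+\sqrt{n+1})\beta_n$, with no assumption on capacity. There is a single zero-one problem on which $\beta_n=O(n^{-1/2})$, while $\delta_n$ exceeds a positive constant for infinitely many $n$ (Propositions 5.2 and 4.1).
- For bounded real losses the critical rate is $1/n$. Here the counterexample is a uniform Glivenko–Cantelli class, and it fails at every $n\ge3$ (Propositions 5.4 and 4.2).
- For losses in $\{0,1/q,\dots,1\}$ and changes larger than $1/4$, the worst ratio of $\delta_n$ to $\max_{n/2\le k\le n}\beta_k$ has order $\sqrt{n\min(q,n)}$ (Propositions 3.3 and 5.4).
- For zero-one classes of VC dimension $d$ under a margin condition, the worst $\delta_n$ is $\min(1,d^2/n)$ up to logarithmic factors, once $d$ and $n$ exceed absolute constants (Proposition 6.2).

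The closest earlier results consider one replacement at a time. Kutin and Niyogi [5] define CV stability for a fixed index and relate it to learnability in the realizable case. Rubinstein and Simma [9] show that its failure probability has order $n^{-1/2}$ for finite classes with several risk minimizers. Caponnetto and Rakhlin [2] show that almost-minimizers over a Donsker class are close in $L_2$. Such results bound the set of test points affected by each replacement, whereas strong CV stability concerns the union of $n$ such sets. Related unions arise in targeted poisoning [4, 3], where the adversary may insert arbitrary points and the optimal rates are attained by specially designed learners. We know of no earlier sharp comparison of $\delta_n$ with $\beta_n$.

## 2 Strengthening Pseudostability

A *problem* consists of a distribution $\mu$ on $Z$ and a class $\mathcal F$ of loss functions $f:Z\to[0,1]$. It has *resolution* $q$ if all losses are multiples of $1/q$. Thus $q=1$ is the zero-one case, and $q=\infty$ will mean no restriction.

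The points $z,z_1,z_2,\dots$ are independent with law $\mu$. As in [8], $S=(z_1,\dots,z_n)$, and $S^{i,z}$ has $z$ in place of $z_i$. We write $\mu f$ for the expected error and $U[f]$ for the sum of $f$ over a sample $U$. The usual measurability conditions are assumed. The letters $c,C$ denote positive absolute constants which may change from line to line.

**Definition 2.1** *An ERM algorithm returns, for almost every sample $U$, an exact minimizer $f_U$ of $U[f]$ over $\mathcal F$. It may use the order of the points, and random bits independent of the data. It is* ordered *if $f_U$ is the first minimizer in one fixed total order on $\mathcal F$.*

In particular, ERM is ordered whenever its minimizers are almost surely unique.

**Definition 2.2** *The pseudostability of an ERM algorithm is*
$$\beta_n=\frac1n\sum_{i=1}^n\mathbb E\big(f_S(z)-f_{S^{i,z}}(z)\big)=\mathbb E\Big(\mu f_S-\frac1nS[f_S]\Big).$$
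*We also put $\bar\beta_n=\max_{n/2\le k\le n}\beta_k$.*

Since $\mathbb ES[f_S]/n\le\inf_f\mu f$, the number $\beta_n$ is nonnegative and bounds the expected excess risk.

**Definition 2.3** *Let*
$$\delta_n(\epsilon)=\mathbb P\big(\exists i:\ |f_S(z)-f_{S^{i,z}}(z)|>\epsilon\big).$$
*An algorithm is strongly CV stable if $\delta_n(\epsilon)\to0$ for every $\epsilon>0$. For zero-one losses, $\delta_n$ denotes the common value for $0<\epsilon<1$.*

This is Definition 6.1 of [8], with the quantifier read as in the proofs there: outside an event of probability $\delta_n(\epsilon)$, all $n$ differences are at most $\epsilon$.

Some restriction on tie-breaking is needed for any upper bound. The following example, like Example 3.7 of [5], breaks ties with a statistic of the whole sample.

**Example** Let $z=(x,u)$ be uniform on $(\mathbb R/\mathbb Z)^2$, and let $\mathcal F$ consist of the functions $\mathbf 1[x\ne v]$. Choose as $v$ the first $x_j$ clockwise from the starting point $\sum_ju_j$. This is an ERM with $\beta_n=1/n$. The starting points of the $n$ samples $S^{i,z}$ are independent, uniform, and independent of the $x$-coordinates. Among these starting points and $x_1,\dots,x_n$, the first one counterclockwise from $x$ is a starting point with probability $1/2$. The corresponding run then selects $v=x$, so $\delta_n\ge1/2$.

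This instability is easily removed: choosing the smallest $x_j$ in $[0,1)$ gives $\delta_n=2/(n+1)$. The instability in the next two sections cannot be removed by any choice of minimizer.

The example also distinguishes Definition 2.3 from the "alternative form" displayed in [8], which compares losses at $z_i$ instead of $z$. That form fails here with probability one under every tie-breaking rule, because removing the selected point changes its loss. We use only Definition 2.3.

We need two standard facts. First, the uniform distance $\kappa_n$ between an empirical distribution function and its mean satisfies $\mathbb E\kappa_n\le C/\sqrt n$. The second is the following.

**Theorem 2.1 (Vapnik, Chervonenkis; see [1], Theorem 5.1)** *Suppose a class of sets $\mathcal R$ induces at most $\Gamma$ subsets on any $2n$ points. Let $\mu_n$ be the empirical measure and $u=4\log(8\Gamma/\eta)/n$. With probability at least $1-\eta$, every $R\in\mathcal R$ satisfies*
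$$\mu(R)-\mu_n(R)\le\sqrt{u\,\mu(R)},\qquad \mu_n(R)-\mu(R)\le\sqrt{u\,\mu_n(R)}.$$

The second inequality gives $\mu_n(R)\le2\mu(R)+u$, and hence $\mu_n(R)-\mu(R)\le\sqrt{2u\mu(R)}+u$.

## 3 Lower Bounds Using Experts

In our construction a function follows an expert and memorizes $m$ points in an interval assigned to that expert. There are $K$ intervals. We choose the number of experts so that about one of them makes no error on the sample, while about $K$ make exactly one. Removing one of these single errors can force ERM to memorize points in a new interval. For zero-one losses, about $Km$ points are then affected, although the gap is only of order $(K+m)/n$.

**Definition 3.1** *In an* expert problem, *each point has a coordinate $x\in[0,1)$ and a bit $\xi_a$ for each expert $a$. The expert* errs *on the point if $\xi_a=1$. Each expert has an interval $I_a$. A function may* use *one expert $a$ and* memorize *a $\mu$-null set of points with $x\in I_a$; a function using no expert memorizes nothing. We require that*
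$$g(z)-f(z)\ge1/2\tag{1}$$
*whenever $f$ memorizes $z$, the expert of $f$ does not err on $z$, and $g$ does not memorize $z$.*

**Definition 3.2** *A* panel *is a finite set of experts whose intervals are pairwise equal or disjoint. Its experts with a common interval form a* group. *A sample is* $m$-good *for the panel if the panel contains an expert $a$ such that:*

1. *$a$ makes no error on the sample;*
2. *every other expert in its group errs at least twice;*
3. *every empirical minimizer uses $a$ and memorizes exactly $m$ sample points.*

**Proposition 3.1** *If each expert of a panel errs with probability at least $\rho$, then every ERM satisfies*
$$\delta_n(1/4)\ge m\rho\,\mathbb P(S\text{ is }m\text{-good}).$$

PROOF: Let $E_i$ be the event that $S^{i,z}$ is $m$-good with expert $a$, that $f_{S^{i,z}}$ memorizes $z$, and that $a$ errs on $z_i$. The function $f_S$ is independent of $z$, so it almost surely does not memorize $z$. By (1), $E_i$ implies $f_S(z)-f_{S^{i,z}}(z)\ge1/2$ almost surely.

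The events $E_i$ are disjoint. On $E_i$, the group of $a$ is the one whose interval contains the $x$-coordinate of $z$. On the $n+1$ points $(S,z)$, the expert $a$ errs only at index $i$, and the other members of this group err at least twice. Hence $(S,z)$ determines $a$, and then $i$.

Finally, $(S^{i,z},z_i)$ has the same law as $(S,z)$. Therefore
$$\sum_i\mathbb P(E_i)=\sum_i\mathbb P\big(S\text{ is }m\text{-good},\ f_S\text{ memorizes }z_i,\ \text{its expert errs on }z\big).$$
Since $z$ is independent of $S$ and $f_S$, this is at least $m\rho\,\mathbb P(S\text{ is }m\text{-good})$. ∎

We now give the construction. Fix positive integers $n,q,K,m$ with
$$K\ge16,\qquad 2Km\le n,\qquad K\le\sqrt n\ \text{ if }q=1.\tag{2}$$
Put $p=K/n\le1/2$. Let $(h,\bar\nu)=(1,n/2)$ if $q=1$, and $(h,\bar\nu)=(1-1/q,n)$ otherwise. Divide $[0,1)$ into $K$ equal intervals, and assign to each a group of
$$A=\big\lceil(1-p)^{-\bar\nu}/K\big\rceil$$
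experts. The panel consists of all $KA$ experts. Because $(1-p)^{\bar\nu}\le e^{-K/2}\le1/K$,
$$1\le KA(1-p)^{\bar\nu}\le2.\tag{3}$$

A point is $z=(x,y,\xi)$, where $x$ is uniform, $y$ is a fair bit, and the $\xi_a$ are Bernoulli$(p)$, all independent. When $q=1$, we reset all $\xi_a$ to zero if $y=1$, and $Z$ contains only points of the resulting form. The class consists of $f^*(z)=hy$ and the functions
$$f_{a,X}(z)=\frac{\xi_a}{q}+h\,y\,\mathbf 1[x\notin X],\qquad X\subset I_a,\quad |X|\le m.\tag{4}$$
The function $f_{a,X}$ uses $a$ and memorizes the points with $y=1$ and $x\in X$.

This is an expert problem of resolution $q$, since $h\ge1/2$. It admits an ordered ERM: put $f^*$ first, and order the remaining functions by $|X|$, then by $a$, then lexicographically by $X$.

**Proposition 3.2** *Under (2), a sample of size $n$ is $m$-good with probability at least $c$. Every ERM for this problem satisfies*
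$$\delta_n(1/4)\ge\frac{cKm}{n},\qquad \bar\beta_n\le\frac{2m+K/q}{n}.$$

PROOF: Almost surely the $x_j$ are distinct, so no function memorizes more than $m$ sample points. Let $G_a$ be the event that $a$ is the only expert without errors, that the rest of its group err at least twice, and that $I_a$ contains at least $m$ sample points with $y=1$. These events are disjoint. By (4), each implies that the sample is $m$-good.

Condition on all $(x_j,y_j)$. Let $\nu$ be the number of points on which experts can err, so that $\nu=n$ unless $q=1$. The experts are now independent. Each makes no error with probability $\pi_0=(1-p)^\nu$, and exactly one error with probability
$$\pi_1=\nu p(1-p)^{\nu-1}\le2K\pi_0.$$

Suppose $|\nu-\bar\nu|\le\sqrt n$. We use $1-t\ge e^{-2t}$ for $0\le t\le1/2$. By (2), $\pi_0$ is within a factor $e^2$ of $(1-p)^{\bar\nu}$. Together with (3), this gives
$$e^{-2}\le KA\pi_0\le2e^2,\qquad \pi_0+\pi_1\le3K\pi_0\le3Ke^{2-K/2}\le\tfrac12.$$
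The requirements on errors in $G_a$ therefore hold with conditional probability
$$\pi_0(1-\pi_0-\pi_1)^{A-1}(1-\pi_0)^{(K-1)A}\ge\pi_0e^{-8KA\pi_0}\ge\frac{c}{KA}.$$

By Chebyshev's inequality, $|\nu-\bar\nu|\le\sqrt n$ with probability at least $3/4$. The number of points in $I_a$ with $y=1$ is binomial with mean $n/(2K)\ge m$. A binomial variable reaches the integer part of its mean with probability at least $1/2$. Both conditions thus hold with probability at least $1/4$. Summing $\mathbb P(G_a)$ over the experts proves the first claim, and Proposition 3.1 with $\rho=p/2$ gives the bound on $\delta_n$.

For the last bound, every $f$ satisfies $\mu(f-f^*)\le p/q$. Almost surely, a sample $U$ of size $k$ also satisfies $U[f^*-f]\le m$ for every $f$. The gap of the fixed function $f^*$ has mean zero, so $\beta_k\le m/k+p/q$. ∎

**Proposition 3.3** *For every $n\ge1024$ and every $q\in\{1,2,\dots,\infty\}$, there is a problem of resolution $q$, admitting an ordered ERM, on which every ERM satisfies*
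$$\delta_n(1/4)\ge c,\qquad \bar\beta_n\le\frac{3}{\sqrt{n\min(q,n)}}.$$

PROOF: For finite $q$, let $r=\min(q,n)$, $K=\lfloor\sqrt{nr}/2\rfloor$ and $m=\lfloor\sqrt{n/r}\rfloor$. Then (2) holds and $Km\ge n/8$. Apply Proposition 3.2. For $q=\infty$, use the problem of resolution $n$. ∎

## 4 Consistency without Strong CV Stability

The problems above depend on $n$. We now remove this dependence.

**Proposition 4.1** *There is a zero-one problem, admitting an ordered ERM, on which every ERM satisfies*
$$\beta_n\le C/\sqrt n\quad\text{for all }n,\qquad \limsup_{n\to\infty}\delta_n\ge c.$$

PROOF: Let $m_1=16$, $m_{r+1}=m_r^5$ and $n_r=2m_r^2$. At scale $r$, take the construction of Section 3 with $q=1$, $K=m=m_r$ and $n=n_r$. All scales share the coordinates $(x,y)$, and each has its own expert bits. Let $\mathcal F$ be the union of the classes. The order described after (4) still defines an ERM.

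Consider a sample of size $n_r$. The probability that two of its points lie in the same interval of scale $r+1$ is at most $\binom{n_r}{2}/m_{r+1}\le2/m_r$. Suppose this does not happen. The partitions are nested, so functions of larger scales memorize at most one sample point. Functions of smaller scales memorize at most $m_{r-1}$.

If the sample is $m_r$-good for the class of scale $r$, that class attains total loss $\sum_jy_j-m_r$. Every other scale has larger loss, so the sample remains $m_r$-good in $\mathcal F$. Experts of scale $r$ err with probability $1/(4m_r)$. Propositions 3.1 and 3.2 give
$$\delta_{n_r}\ge\tfrac14\,(c-2/m_r).$$

Now let $n$ be arbitrary. If $f$ uses $a$ and memorizes $b$ sample points, then
$$\mu f-\frac{S[f]}n=\Big(\mu f^*-\frac{S[f^*]}n\Big)+\frac bn+\Big(\mu\xi_a-\frac{S[\xi_a]}n\Big).$$
The first term has mean zero. For the second, $b\le\sqrt n$ at scales with $m_r\le\sqrt n$. At the other scales the intervals are shorter than $n^{-1/2}$, so $b/n\le n^{-1/2}+2\kappa_n$.

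For the third term, (3) shows that scale $r$ has at most $2e^{m_r}$ experts. Chernoff's lower-tail bound gives, for $t\ge1$,
$$\mathbb P\Big(\sup_a\Big(\mu\xi_a-\frac{S[\xi_a]}n\Big)>\frac t{\sqrt n}\Big)\le\sum_r2e^{m_r}e^{-2m_rt^2}\le e^{-t^2}.$$
Taking expectations proves $\beta_n\le C/\sqrt n$. ∎

With real losses, an expert's errors can be made very cheap while still deciding the minimizer.

**Proposition 4.2** *There is a problem with losses in $[0,1]$, admitting an ordered ERM, on which every ERM satisfies*
$$\beta_n\le1/n,\qquad \delta_n(1/4)\ge c\qquad\text{for all }n\ge3.$$
*Its class is uniform Glivenko–Cantelli: $\mathbb E\sup_f|\mu'f-S[f]/n|\le C/\sqrt n$ when $S$ is drawn from any distribution $\mu'$.*

PROOF: Let $z=(x,\xi_2,\xi_3,\dots)$ have independent coordinates, with $x$ uniform and each $\xi_a$ a fair bit. For $j\ge1$, let $K_j$ be the largest power of two not exceeding $j$. Distribute the experts $2^j\le a<2^{j+1}$ equally among the $K_j$ equal subintervals of $[0,1)$. Put $w_a=2^{-a-1}$ and take the functions
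$$f_{a,v}(z)=\tfrac34+2w_a\xi_a-\big(\tfrac12+w_a\big)\mathbf 1[x=v],\qquad v\in I_a.$$
They take values in $[0,1]$. Declaring that $f_{a,v}$ memorizes the points with $x=v$ gives an expert problem. Under any distribution, the uniform deviation is at most
$$2\kappa_n+\sum_a2w_a\big|\mu'\xi_a-S[\xi_a]/n\big|,$$
whose expectation is at most $C/\sqrt n$.

Return to the distribution above, under which the $x_j$ are almost surely distinct. The quantity $S[f_{a,v}]-3n/4$ is below $-1/2$ exactly when $a$ makes no error and $v$ is one of the $x_j$. Its value is then $-1/2-w_a$. Such pairs $(a,v)$ exist almost surely, and the minimizers are those with the smallest $a$. Ordering by $a$ and then by $v$ gives an ordered ERM. Each expert is selected with probability at most $2^{-n}$, so
$$\beta_n\le\frac5{8n}+2^{-n}\sum_aw_a\le\frac1n.$$

For instability, use the panel $2^n\le a<2^{n+1}$. Its groups have size at most $2^{n+1}/n$. Fix an expert $a$ in it. The following four events are independent:

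- $I_a$ contains a sample point, with probability at least $1/2$;
- $a$ makes no error, with probability $2^{-n}$;
- the rest of its group err at least twice, with probability at least $(1-(n+1)2^{-n})^{2^{n+1}/n}\ge e^{-6}$;
- all remaining experts below $2^{n+1}$ err at least once, with probability at least $(1-2^{-n})^{2^{n+1}}\ge e^{-4}$.

Their intersection makes the sample $1$-good, and the intersections for different $a$ are disjoint. Proposition 3.1 gives $\delta_n(1/4)\ge e^{-10}/4$. ∎

## 5 Upper Bounds Using Pseudostability

In this section ERM is ordered. Say that $g$ *beats* $f$ on $U$ if $U[g]<U[f]$, or if the sums are equal and $g$ precedes $f$. For given $f$ and $g$, this depends on $U$ only through $U[g-f]$.

Put $z_0=z$, $T=(z_0,\dots,z_n)$ and $N=n+1$. Let $T^i$ be $T$ without $z_i$, and abbreviate $f=f_T$ and $f_i=f_{T^i}$. Define
$$\sigma_i=f_i(z_i)-f(z_i),\qquad s=\sum_i\sigma_i,\qquad V=\{i:f_i\ne f\},$$
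and, for $0<\epsilon<1$,
$$B_i=\{j:|f_i(z_j)-f(z_j)|>\epsilon/2\},\qquad B=\bigcup_{i\in V}B_i.$$
Let $e_k$ be the expected minimum of the average loss on $k$ points.

The next proposition collects standard leave-one-out facts. The positivity in (b) appears in [7], and $V$ plays the role of the support vectors in Example 6.6 of [5].

**Proposition 5.1** *For ordered ERM:*

*(a) $0\le e_{k+1}-e_k\le\beta_k/(k+1)$.*

*(b) $0\le T[f_i-f]\le\sigma_i\le1$, and $i\in V$ if and only if $\sigma_i>0$.*

*(c) $\mathbb E\sigma_i\le\beta_n$, and hence $\mathbb Es\le N\beta_n$.*

*(d) $\delta_n(\epsilon)\le\mathbb E|B|/N$.*

PROOF: (a) Evaluate the minimizer of $k+1$ points on each subsample of size $k$ and average. This gives $e_k\le e_{k+1}$. Evaluating the minimizer of $k$ points on all $k+1$ gives $(k+1)e_{k+1}\le ke_k+e_k+\beta_k$.

(b) We have $T[f_i-f]\ge0\ge T^i[f_i-f]$, and these two numbers differ by $\sigma_i$. If $\sigma_i=0$, both vanish, and the fixed order forces $f_i=f$. The converse is immediate.

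(c) By symmetry and (a), $\mathbb E\sigma_i=e_n+\beta_n-e_{n+1}\le\beta_n$.

(d) We have $f_S=f_0$ and $f_{S^{i,z}}=f_i$. If they differ at $z_0$ by more than $\epsilon$, then $0\in B$. By exchangeability, $\mathbb P(0\in B)=\mathbb E|B|/N$. ∎

For zero-one losses, (b) and (c) give $\mathbb P(f_S\ne f_{S^{i,z}})\le2\beta_n$ for each fixed $i$. For ordered ERM, the failure in Proposition 4.1 is therefore due entirely to the quantifier over $i$. A union bound would charge a factor $n$ for this quantifier. Its true cost is $\sqrt n$.

**Proposition 5.2** *For zero-one losses, every ordered ERM satisfies*
$$\delta_n\le\big(1+\sqrt{n+1}\big)\beta_n.$$
*In particular, it is strongly CV stable if $\beta_n=o(n^{-1/2})$.*

PROOF: Here $\sigma_i=1$ for $i\in V$, so $s=|V|$. For $i\in V$, split $B_i$ into
$$P_i=\{j:f_i(z_j)=1,\ f(z_j)=0\},\qquad D_i=\{j:f_i(z_j)=0,\ f(z_j)=1\}.$$
If $j\in P_i$, then
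$$T^j[f_i-f]=T[f_i-f]-1=T^i[f_i-f].$$
Since $f_i$ beats $f$ on $T^i$, it also beats $f$ on $T^j$. Thus $P_i\subset V$.

Moreover, $|P_i|-|D_i|=T[f_i-f]\ge0$, so $|D_i|\le s$. It follows that
$$|B|\le s+\Big|\bigcup_{i\in V}D_i\Big|\le s+\min(N,s^2)\le(1+\sqrt N)s.\tag{5}$$
Apply Proposition 5.1(c) and (d). ∎

For other losses, many small increases can balance a large decrease, so this counting argument does not apply. We instead delete a random set of points. If two functions are nearly tied but differ on many points, the deletion is likely to separate them, which lowers the minimum. Pseudostability limits this decrease. Caponnetto and Rakhlin [2] proved a related statement about the closeness of almost-minimizers for Donsker classes.

**Proposition 5.3** *Let $M=\max_i|B_i|$. For ordered ERM with losses in $[0,1]$ and every $t>0$,*
$$\mathbb P(M\ge1)\le\frac{24N\bar\beta_n}{\epsilon},\qquad \mathbb P(M\ge t)\le\frac{CN\bar\beta_n}{\epsilon^3t}.$$

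PROOF: Split the indices into two fixed halves, of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Choose one half uniformly, and delete each of its points independently with probability $\theta\le1/2$. Let $U$ be the remaining sample. Its size $k$ is at least $n/2$. Put
$$G=U[f]-\min_gU[g]\ge0.$$
Given the deleted indices, symmetry and Proposition 5.1(a) show that the mean of $G$ is $k(e_N-e_k)\le(N-k)\bar\beta_n$. Hence
$$\mathbb EG\le\theta N\bar\beta_n/2.\tag{6}$$

Now fix $T$, choose $i$ with $|B_i|=M$, and let $\mathbb E'$ denote expectation over the deletion. Put $v_j=f(z_j)-f_i(z_j)$ and $Y=U[f-f_i]$. Then $G\ge\max(Y,0)$. Each point survives with probability $1-\theta/2$, so Proposition 5.1(b) gives $\mathbb E'Y\ge-\min(1,s)$. Consequently
$$\mathbb E'G\ge\tfrac12\big(\mathbb E'|Y|-\min(1,s)\big).\tag{7}$$

First take $\theta=1/2$, and suppose $j\in B_i$. Condition on choosing the half containing $j$ and on all other deletions. Then $Y$ takes two equally likely values more than $\epsilon/2$ apart. Thus $\mathbb E'|Y|\ge\epsilon/8$. If also $s\le\epsilon/16$, then (7) gives $\mathbb E'G\ge\epsilon/32$. By Markov's inequality and (6),
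$$\mathbb P(M\ge1)\le\frac{16\,\mathbb Es}{\epsilon}+\frac{32\,\mathbb EG}{\epsilon}\le\frac{24N\bar\beta_n}{\epsilon}.$$

Next let $C_0\ge2$ be an absolute constant, chosen below. For $t<2C_0/\epsilon^2$, the second claim follows from the first. Otherwise take $\theta=C_0/(\epsilon^2t)$, and suppose $M\ge t$. One half contains at least $t/2$ indices of $B_i$. Condition on choosing it, and let $\tilde Y$ be a conditionally independent copy of $Y$.

The difference $Y-\tilde Y$ has the law of $\sum_j\eta_jr_jv_j$, summed over this half. Here the $r_j$ are fair signs and the $\eta_j$ are Bernoulli with mean $2\theta(1-\theta)\ge\theta$, all independent. Let $W$ count the indices of $B_i$ in this half with $\eta_j=1$. It is binomial with mean $b\ge\theta t/2\ge1$. By Hölder's inequality,
$$\mathbb E\sqrt W\ge\frac{b^{3/2}}{(\mathbb EW^2)^{1/2}}\ge\sqrt{b/2}.$$
Use $|Y-\tilde Y|\le|Y|+|\tilde Y|$ and Khintchine's inequality, and then remove the conditioning. This gives
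$$\mathbb E'|Y|\ge c\,\epsilon\sqrt{\theta t}=c\sqrt{C_0}.$$
Choose $C_0$ so that the right side is at least $2$. Then (7) gives $\mathbb E'G\ge1/2$ whenever $M\ge t$. By (6), $\mathbb P(M\ge t)\le\theta N\bar\beta_n$, which proves the second claim. ∎

**Proposition 5.4** *On a problem of resolution $q\in\{1,2,\dots,\infty\}$, every ordered ERM satisfies, for $0<\epsilon<1$,*
$$\delta_n(\epsilon)\le C\epsilon^{-3/2}\sqrt{n\min(q,n)}\ \bar\beta_n.$$
*In particular, $\beta_n=o(n^{-1/2})$ implies strong CV stability for each finite $q$, and $\beta_n=o(1/n)$ implies it for arbitrary losses in $[0,1]$.*

PROOF: If $q\ge n$, use $\delta_n(\epsilon)\le\mathbb P(M\ge1)$. Otherwise, each $i\in V$ has $\sigma_i\ge1/q$, so $|B|\le M|V|\le Mqs$. Propositions 5.1 and 5.3 give
$$\delta_n(\epsilon)\le\mathbb P(M\ge t)+\frac{tq\,\mathbb Es}{N}\le\Big(\frac{CN}{\epsilon^3t}+tq\Big)\bar\beta_n.$$
Take $t=\sqrt{N/(q\epsilon^3)}$. ∎

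By Proposition 3.3, the factor $\sqrt{n\min(q,n)}$ is optimal.

## 6 Bounding Instability with the VC Dimension

The rate $n^{-1/2}$ is also the worst-case rate of a fixed VC class, so Proposition 5.2 alone does not decide whether ordered ERM on such a class is strongly CV stable. The next bound shows that it is.

**Proposition 6.1** *For a zero-one class of VC dimension at most $d$, where $d\ge1$ and $n\ge2$, every ordered ERM satisfies*
$$\delta_n\le Cd(\log n)\beta_n+2\beta_{n+1}+1/n.$$
*In particular, $\delta_n\le Cd^{3/2}(\log n)/\sqrt n$ for every distribution.*

PROOF: With the notation of Section 5, let
$$R=\{f=1\}\cap\bigcup_{i\in V}\{f_i=0\}\subset Z.$$
The first inequality in (5) says that $|B|\le s+T[\mathbf 1_R]$.

Let $z'$ be a new independent point. If $z'\in R$, some $i\in V$ satisfies
$$(T,z')[f_i-f]=T[f_i-f]-1=T^i[f_i-f].$$
Then $f_i$ beats $f$ on $(T,z')$, so adding $z'$ changes the output. Proposition 5.1(b) and (c), applied at size $n+1$, give $\mathbb E\mu(R)\le\beta_{n+1}$.

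For $1\le k\le N$, consider all sets $\{g_0=1\}\cap\bigcup_{l=1}^k\{g_l=0\}$ with $g_0,\dots,g_k\in\mathcal F$. By Sauer's lemma, they induce at most $(2N+1)^{d(k+1)}$ subsets on $2N$ points. Apply Theorem 2.1 for each $k$ with $\eta=N^{-2}$. With probability at least $1-1/N$,
$$T[\mathbf 1_R]\le2N\mu(R)+Cds\log N.$$
This also holds when $s=0$, since $R$ is then empty. Proposition 5.1 now gives the first claim. The second follows from the standard bound $\beta_n\le C\sqrt{d/n}$ (see [1]). ∎

A zero-one problem satisfies the *margin condition* with constant $L\ge1$ if some $f^*\in\mathcal F$ satisfies
$$\mu|f-f^*|\le L\,\mu(f-f^*)\qquad\text{for all }f\in\mathcal F.$$
This holds for classification with bounded label noise when the class contains the Bayes rule [6].

**Proposition 6.2** *On a zero-one problem of VC dimension at most $d$ satisfying the margin condition, where $d\ge1$ and $n\ge2$, every ordered ERM has*
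$$\beta_n\le\frac{CLd\log n}{n},\qquad \delta_n\le\frac{CLd^2\log^2n}{n}.$$
*For all $d\ge112$ and $n\ge512$, there is such a problem with $L=1$ on which every ERM has $\delta_n\ge c\min(1,d^2/n)$.*

PROOF: The bound on $\beta_n$ is the usual fast rate [1, 6], and we recall the argument. Apply Theorem 2.1 with $\eta=1/n$ to the sets $\{g>f^*\}$ and $\{g<f^*\}$, $g\in\mathcal F$. Then $u\le Cd(\log n)/n$. Put $\Delta=(\mu-\mu_n)(f_S-f^*)$. Empirical minimality gives $\mu(f_S-f^*)\le\Delta$. Hence, with probability at least $1-1/n$,
$$\Delta\le2\sqrt{u\,\mu|f_S-f^*|}+u\le2\sqrt{uL\Delta}+u,$$
which implies $\Delta\le6Lu$. Since $\Delta\le2$ always, $\beta_n=\mathbb E\Delta\le6Lu+2/n$. Proposition 6.1 gives the upper bound on $\delta_n$.

For the lower bound, take the problem of Proposition 3.2 with $q=1$ and
$$K=m=\Big\lfloor\min\big(d/7,\sqrt{n/2}\,\big)\Big\rfloor\ge16.$$
Each function is at least $f^*$ almost everywhere, so $L=1$. By (3), there are at most $2e^m$ experts. On $7m$ points, the class therefore induces at most
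$$1+2e^m\sum_{l\le m}\binom{7m}{l}\le3(7e^2)^m<2^{7m}$$
patterns. Its VC dimension is less than $7m\le d$, and Proposition 3.2 gives $\delta_n\ge cm^2/n$. ∎

## 7 Remarks

The characterization of ERM in Proposition 5.1 of [8] does not extend to strong CV stability, even if the minimizer may be chosen freely. For ordered ERM the implication is restored below the rate $n^{-1/2}$ for losses of fixed finite resolution, and below $1/n$ for bounded real losses. Both rates are sharp. Under the margin condition with fixed $L$, ERM generalizes for VC dimensions up to about $n$, whereas strong CV stability is guaranteed only up to about $\sqrt n$.

Two questions remain open. Without a margin condition, Propositions 6.1 and 6.2 place the critical VC dimension between $n^{1/3}$ and $n^{1/2}$, up to logarithms, and we do not determine its exponent. Also, all our results concern exact minimizers. We do not know how much excess empirical error an algorithm must accept to be strongly CV stable on the problems of Section 4.
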